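# Worst-Case Battery Reserve of Hierarchical Control in Islanded DC Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hierarchical scheme of Nahata, La Bella, Scattolini and Ferrari-Trecate, an Energy Management System (EMS) plans with the total load of an islanded DC microgrid, and a secondary layer converts its power references into voltages by least squares. We ask how much storage such a hierarchy needs over $T$ steps, in the worst case over load sequences that a clairvoyant operator serves with bounded storage. We use the nonlinear steady-state power flow with a fixed topology, curtailable sources and a common upper voltage limit.

On a seven-bus network, least-squares tracking needs storage of order $T$ for every EMS whose references respect the capability limits and are held for at least two steps. A different secondary layer needs only $O(T^{1/2})$ on every network. If there are no constant-current loads and the total constant-power demand stays away from zero, $O(T^{1/3})$ suffices. Both exponents are optimal on seven-bus networks, even for controllers that know the network, the entire future of the total load, and all nodal loads a fixed number of steps ahead.

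## 1 Introduction

Islanded DC microgrids (DCmGs) connect Distributed Generation Units (DGUs), including batteries, to loads through resistive lines. They are commonly operated in layers. In the architecture of [1], a tertiary EMS schedules the DGUs from forecasts and a lossless power balance. A secondary layer, which knows the network and the present loads, finds the admissible voltages whose powers are closest to the schedule. Primary controllers enforce these voltages.

The guarantees of [1] concern one secondary sampling instant. The power-flow equations are solvable when operating limits are ignored, a local condition makes the load voltages unique, and exact tracking requires a linear inequality that may be added to the EMS. Other results on solvability and convexity of DC power flow [2]–[4] are also static. Batteries, however, accumulate the effect of every decision. The layer that sees the future does not see the network, and the layer that sees the network does not see the future. This paper measures the storage that this division can cost.

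Online storage control has mostly been analyzed in other models. Lyapunov methods give cost bounds for storage on lossless linearized networks [5], and backlog bounds for queues under arbitrary traffic [6]. Regret bounds for storage under adversarial convex costs are given in [7]. The closest earlier result comes from pursuit games. Rote [8] showed that a fugitive whose position is known up to a bounded error gains a distance of order $T^{1/3}$ on an equally fast pursuer in the Euclidean plane, but only a bounded distance under a polyhedral metric. In that game the set of velocities is fixed and explicit. In a DCmG its counterpart changes with the loads and is defined by nonconvex equations.

### 1.1 Main Contributions

Suppose a clairvoyant operator can serve the loads for $T$ steps while keeping every battery within $c$ of its initial energy. The *reserve* of a controller is the corresponding excursion that it incurs. Let the controller see $H$ steps of nodal data, where $H=1$ in [1]. For $1\le c,H\le T$, put
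$$\Gamma_\alpha=\min\{(T/c)^{\alpha},\,(T/H)^{1/2}\}.$$
We prove the following for the model of Section 2.

- *Reference tracking.* On a seven-bus DCmG with periodic loads, the secondary layer of [1] has a reserve of order $T$. This holds even for a clairvoyant EMS, provided its references respect the capability limits and are held for at least two steps (Theorem 3.1).
- *Achievable reserve.* On every DCmG, a reserve $O(c\,\Gamma_{1/2})$ is achievable. Without constant-current loads, and with total constant-power demand bounded away from zero, $O(c\,\Gamma_{1/3})$ is achievable (Theorems 4.1 and 4.2). The constants depend on the network.
- *Limits of all controllers.* Each of these two bounds is attained, up to a constant and simultaneously in $T$, $c$ and $H$, on a seven-bus DCmG (Theorem 5.1).

All our examples satisfy the uniqueness condition of [1]. Constant-current loads do not enter that condition, yet they change the optimal exponent from $1/3$ to $1/2$. We know of no earlier matching bounds on storage under nonlinear power flow.

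Several tools are borrowed. Theorem 4.1 is the standard quadratic drift argument [6], [9], and weights that are powers of the backlog are familiar in queueing [10]. Convexity in squared voltages is used in [4], and maximal voltage vectors in [2], [11]. Theorem 5.1 combines a hidden move as in [8] with the square-root variation of a bounded martingale [12]. The new ingredients are the obstruction to reference tracking, a curvature estimate for the power-flow region that remains valid when voltage limits bind, and the networks that realize both exponents against controllers with forecasts.

Section 2 describes the model. Section 3 treats reference tracking, Section 4 gives the improved controllers, and Section 5 proves their optimality. Section 6 concludes. Two proofs are deferred to the Appendix.

### 1.2 Preliminaries and notation

Inequalities, maxima and minima of vectors are componentwise. We write $t_+=\max(t,0)$, $\mathbf 1$ for the vector of ones, and $\mathbf e_i$ for the $i$th unit vector. The notation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the network and on the number $p_0$ of Assumption 4.1. Electrical quantities are in per unit, and the unit of time is the secondary sampling period.

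## 2 DC microgrid model and supervisory control

*Network:* The buses of a connected graph are partitioned into $n$ battery DGUs $\mathcal G_B$, curtailable sources $\mathcal G_P$, and loads $\mathcal L$. The injected currents are $I=YV$, where $Y$ is the Laplacian of the line conductances. DGU $i$ has filter resistance $R_i>0$, and load $j$ has a fixed conductance $Y_{L,j}\ge0$.

*Operating points:* A *datum* $d=(\bar P_L,\bar I_L,P^o)\ge0$ lists the constant-power demands, the constant-current demands and the available source powers. An operating point for $d$ is a vector $V$ such that, with $P_i=V_iI_i+R_iI_i^2$,
$$I_j+Y_{L,j}V_j+\bar I_{L,j}+\bar P_{L,j}/V_j=0\quad(j\in\mathcal L),\tag{1a}$$
$$P_i^{\min}\le P_i\le P_i^{\max}\quad(i\in\mathcal G_B),\qquad 0\le P_i\le P_i^o\quad(i\in\mathcal G_P),\tag{1b}$$
$$V_i^{\min}\le V_i\le V^{\max}\quad(\text{all buses}),\qquad V_i+R_iI_i\ge V_i^{\min}/2\quad(\text{DGUs}).\tag{1c}$$
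Here $V_i^{\min}>0$ and $P_i^{\min}<0<P_i^{\max}$. These are the constraints of the Secondary Constrained Power Flow (SCPF) of [1], with a common upper voltage limit. We have added the last inequality, which keeps converter voltages positive. It is redundant in our examples.

*Batteries:* In one step, battery $i$ loses the energy
$$q_i=\chi_i(P_i),\qquad\chi_i(P)=\max\{P/\eta_{DH,i},\ \eta_{CH,i}P\},$$
with efficiencies in $(0,1]$. Let $\mathcal Q(d)\subset\mathbb R^n$ be the compact set of *drain vectors* $q$ of the operating points for $d$. By (1b), two drain vectors differ by at most a constant $D$ in each entry.

### 2.1 Information available to the hierarchy

A *scenario* is a sequence $d(1),\dots,d(T)$. A schedule $q(k)\in\mathcal Q(d(k))$ has depth of discharge $x(k)=\sum_{t\le k}q(t)$ and *reserve* $\max_k\|x(k)\|_\infty$. A scenario is *$c$-sustainable* if some schedule has reserve at most $c$. We denote such a schedule by $q^*$ and its depth of discharge by $x^*$.

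The *aggregate* of a datum is $(\mathbf 1^T\bar P_L,\bar I_L,P^o)$. A *controller with foresight $H$* is any rule that selects $q(k)\in\mathcal Q(d(k))$ from:

- the network and the numbers $c$ and $T$;
- the data up to step $k+H-1$;
- the aggregates of all $T$ data.

**Remark 2.1 (The existing hierarchy).** The EMS of [1] uses the loads only through their total nominal power. The necessary condition in [1, Proposition 4.2] also depends on the datum only through its aggregate. Hence that hierarchy has foresight $1$, even with exact forecasts, an unlimited prediction horizon, and the necessary condition added to the EMS. Larger $H$ covers network-aware predictive controllers with exact nodal forecasts.

### 2.2 A seven-bus DCmG

All lower bounds use one graph. Buses 1, 2, 3 are loads, buses 4, 5 are batteries, and buses 6, 7 are sources.

| Lines | 6–1, 6–2 | 7–1, 7–2 | 6–3 | 1–4, 2–5 |
|---|---|---|---|---|
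| Conductance | $g$ | $2$ | $50$ | $1/r$ |

All filters have resistance $R$, and $\rho:=r+R\le0.01$. The load conductances are $(y,y,3)$. We take $V^{\max}=1.1$, with lower limits $0.9$ at loads and $0.8$ at DGUs. The batteries have unit efficiencies and power limits $\pm1$. Source 6 always has $P_6^o=20$. Source 7 has $P^o_7=20$ by *day* and $P_7^o=0$ by *night*. We use two instances:

- **Network I:** $g=4$ and $y=0.7$.
- **Network II:** $g=y=R=\varepsilon$, with $\varepsilon,r>0$ chosen in Appendix A.2.

All data below satisfy $\bar I_{L,3}=0$, $\bar I_L\le0.4\cdot\mathbf 1$, $\bar P_{L,3}\le2$, and
$$0<\bar P_{L,j}<0.81\,Y_{L,j}.\tag{2}$$
The upper bound in (2) is the uniqueness condition of [1, Theorem 4.1].

Index each battery by the load $i\in\{1,2\}$ that it adjoins. Its current and drain are
$$J_i=g(V_i-V_6)+2(V_i-V_7)+yV_i+\bar I_{L,i}+\bar P_{L,i}/V_i,\qquad q_i=V_iJ_i+\rho J_i^2,\tag{3}$$
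and its bus voltage is $V_i+rJ_i$. Within the voltage limits, $|J_i|<4$ and all DGU currents are below 18 in magnitude. The last inequality of (1c) therefore holds automatically. At night, source 7 carries no current, so $V_7=(V_1+V_2)/2$.

Conversely, let $V_6=1.1$, and let $V_7=1.1$ by day or $V_7=(V_1+V_2)/2$ by night. Equation (1a) at bus 3 has a root in $(0.9,1.1)$ by the intermediate value theorem, and both sources satisfy (1b). Thus $(V_1,V_2)\in[0.9,1.1]^2$ extends to an operating point whenever
$$|q_i|\le1,\qquad V_i+rJ_i\le1.1\qquad(i=1,2).\tag{4}$$

We compare drains through $\ell_\theta(q)=q_1+\theta q_2$, where $\theta>0$ is a relative price of energy in the two batteries.

*Night data for Network I:* For $v\in[0.91,0.92]$, set $\bar I_L=0$ and
$$\theta=\frac{11.4v-5.3}{0.9}\in(5.6,5.8),\qquad\bar P_{L,1}=v(5.3-5.7v),\qquad\bar P_{L,2}=0.9(v-0.73).\tag{5}$$
Write $V_1=v+u$, $V_2=0.9+t$ and $V_6=1.1-s$, where $t,s\ge0$. Expanding (3) gives
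$$\begin{aligned}V_1J_1&=0.9\,\theta u+5.7u^2-tV_1+4sV_1,\\ V_2J_2&=-0.9u+t(5.86+5.7t-V_1)+4sV_2.\end{aligned}\tag{6}$$
Let $G(V)$ be the first right-hand side plus $\theta$ times the second. Then
$$\ell_\theta(q)\ge G(V)\ge5.7u^2+t+s.\tag{7}$$

## 3 Secondary control based on reference tracking

A *tracking layer* receives references $\bar P_i$ and applies a minimizer of $\sum_i\phi_i(P_i-\bar P_i)$ subject to (1). The sum is over the DGUs, and each $\phi_i$ is strictly convex and continuously differentiable. SCPF is the case $\phi_i(t)=t^2$.

A sequence of references is *admissible* if it satisfies (1b) and each reference vector is held for at least two steps, unless the run ends first. In the simulations of [1], references are held for five steps.

**Theorem 3.1 (Linear reserve under tracking).** *For every tracking layer there are $\rho_0,\gamma>0$ with the following property. Network I with $\rho\le\rho_0$ has a scenario of period two, without constant-current loads and satisfying (2), that is $0.05$-sustainable for every $T$. In this scenario, every admissible sequence of references yields*
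$$\max_i x_i(T)\ge\gamma T\qquad(T\ge2).$$

*Proof.* Take the night data (5) with $v=0.91$ and $\bar P_{L,3}=1$. Let $J^\pm$ be the root nearest zero of $vJ+\rho J^2=\pm0.05$. Define $d^\pm$ by adding $vJ^\pm$ to $\bar P_{L,1}=0.10283$. Condition (2) is preserved.

The scenario alternates $d^+,d^-,d^+,\dots$. The point $u=t=s=0$ has drain $(\pm0.05,0)$, so the scenario is $0.05$-sustainable. By (7), every operating point for $d^\pm$ satisfies
$$\ell_\theta(q)\ge G(V)+vJ^\pm\ge G(V)\pm0.05-\rho.\tag{8}$$

We claim that there are $\zeta,\rho_0>0$ such that, if $\rho\le\rho_0$, minimizers for $d^+$ and $d^-$ under the same reference cannot both have $G\le\zeta$.

Suppose not. Then there is a sequence of such pairs with $\rho\to0$ and $G\to0$. Along a subsequence, the references converge to some $\bar P$. By (7), $(V_1,V_2,V_6)\to(v,0.9,1.1)$ for both signs. Also $V_3$ tends to the unique root of $53V_3+1/V_3=55$ in $[0.9,1.1]$. Hence
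$$(P_4,P_5,P_6)\to(\pm0.05,\ 0,\ P_6^\infty),$$
where $P_6^\infty\in(0,20)$ does not depend on the sign.

Far enough along the sequence, $V_1$ can be varied in both directions with $V_2,V_3,V_6$ fixed. The voltages at buses 4, 5, 7 follow, $P_7$ stays zero, and (1) remains satisfied. The derivative of the tracking cost along this variation is therefore zero. By (6), and since $\partial I_6/\partial V_1=-4$, the derivative of $(P_4,P_5,P_6)$ tends to $(0.9\theta,-0.9,-4.4)$. In the limit,
$$0.9\,\theta\,\phi_4'(\pm0.05-\bar P_4)=0.9\,\phi_5'(-\bar P_5)+4.4\,\phi_6'(P_6^\infty-\bar P_6)$$
for both signs. This contradicts the strict monotonicity of $\phi_4'$ and proves the claim.

Decrease $\rho_0$ so that $\rho_0\le\zeta/12$. There are at least $(T-1)/3\ge T/6$ disjoint pairs of consecutive steps sharing a reference. Summing (8) gives $\ell_\theta(x(T))\ge\zeta T/6-\rho T\ge\zeta T/12$. Since $1+\theta<7$, we may take $\gamma=\zeta/84$. ∎

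**Remark 3.1 (No EMS removes the deficit).** The references may be computed from the network and the whole scenario. Commanding a source to inject all its available power does not help either: this changes nothing at source 7 and is infeasible at source 6. The deficit arises because tracking moves the voltages in response to a fluctuation that one battery should absorb.

## 4 Secondary control based on depth of discharge

We now let the secondary layer price the drain of each battery by its depth of discharge. The first bound uses only that the sets $\mathcal Q(d)$ are compact and uniformly bounded.

**Theorem 4.1 (General loads).** *For every DCmG and all $1\le c,H\le T$, some controller with foresight $H$ has reserve $\lesssim c\,\Gamma_{1/2}$ on every $c$-sustainable scenario.*

*Proof.* Split time into at most $2T/H$ blocks of length at most $H$. At the start of a block, consider all schedules for that block whose partial sums have maximum norm at most $2c$. The restriction of $q^*$ is one of them. Apply one whose total drain $Q$ minimizes $x^TQ$, where $x$ is the current depth of discharge.

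Let $Q^*$ be the total of $q^*$ over the block, and put $e=x-x^*$. Then $x^T(Q-Q^*)\le0$ and $\|Q-Q^*\|_\infty\le B:=\min(4c,DH)$. Hence
$$\|e+Q-Q^*\|_2^2\le\|e\|_2^2+2ncB+nB^2\le\|e\|_2^2+6ncB.$$
The reserve is thus at most $3c+\sqrt{12ncBT/H}\lesssim c\,\Gamma_{1/2}$. ∎

A better bound holds for a smaller class of loads.

**Assumption 4.1 (No constant-current loads).** Every datum has $\bar I_L=0$ and $\mathbf 1^T\bar P_L\ge p_0$, for a fixed $p_0>0$.

**Proposition 4.1 (Geometry of the achievable drains).** *Under Assumption 4.1 there is $\kappa>0$, depending only on the network and $p_0$, such that the following statements hold.*

1. *If $\hat q\in\mathcal Q(d)$ and $\hat q\le z\le\max(\hat q,0)$, then some $q\in\mathcal Q(d)$ satisfies $\min(z,0)\le q\le z$.*
2. *If $q,q'\in\mathcal Q(d)$ and $i\in\mathcal G_B$, then some $q''\in\mathcal Q(d)$ satisfies*
$$q''\le\tfrac12(q+q')-\kappa(q_i-q_i')^2\,\mathbf e_i.$$

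*Proof.* See Appendix A.1. ∎

By statement 1, charging can always be reduced. By statement 2, averaging two operating points saves energy, and the saving can be delivered to any chosen battery at which they differ.

**Depth-Weighted Power Flow (DWPF):** Given the current depth of discharge $x\ge0$ and the datum $d$, compute
$$\hat q\in\arg\min_{q\in\mathcal Q(d)}\ \sum_ix_i^2q_i,\qquad z=\max(\hat q,-x),$$
and apply any $q\in\mathcal Q(d)$ with $\min(z,0)\le q\le z$.

Such a $q$ exists by statement 1, and
$$0\le x+q\le\max(x+\hat q,0).\tag{9}$$
The rule is therefore well defined from $x(0)=0$. It uses no forecast and no knowledge of $c$ or $T$.

**Theorem 4.2 (Cube-root reserve).** *Under Assumption 4.1 and for $1\le c\le T$, DWPF has reserve $\lesssim(c^2T)^{1/3}$ on every $c$-sustainable scenario. Consequently, for $1\le H\le T$, a reserve $\lesssim c\,\Gamma_{1/3}$ is achievable with foresight $H$.*

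*Proof.* Fix a step and let $\Delta=\hat q-q^*$. Statement 2 and the optimality of $\hat q$ give $\sum_jx_j^2\Delta_j\le-2\kappa x_i^2\Delta_i^2$ for each $i$. Averaging over $i$,
$$\sum_ix_i^2\Delta_i\le-\frac{2\kappa}n\sum_ix_i^2\Delta_i^2.\tag{10}$$

Put $e=x-x^*-c\mathbf 1$ and $\Psi=\sum_i(e_i)_+^3$. Initially $\Psi=0$. Since $x\ge0$ and $\|x^*\|_\infty\le c$, we have $0\le x_i-(e_i)_+\le2c$, and so $|x_i^2-(e_i)_+^2|\le4cx_i$.

By (9), the next value of $(e_i)_+$ is at most $(e_i+\Delta_i)_+$. The second derivative of $t_+^3$ is 6-Lipschitz. Taylor's formula and (10) then bound the increase of $\Psi$ by
$$\sum_i\Big(3(e_i)_+^2\Delta_i+3(e_i)_+\Delta_i^2+|\Delta_i|^3\Big)\le\sum_i\Big(-\frac{6\kappa}n\,t_i^2+(12c+3D)\,t_i+D^3\Big),$$
where $t_i=x_i|\Delta_i|$. Maximizing over $t_i$ shows that this is $\lesssim c^2$. Thus $\Psi\lesssim c^2T$ throughout, and $0\le x_i\le2c+\Psi^{1/3}\lesssim(c^2T)^{1/3}$.

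For the last statement, use DWPF if $(T/c)^{1/3}\le(T/H)^{1/2}$, and the controller of Theorem 4.1 otherwise. ∎

## 5 Limits of all hierarchical controllers

The lower bounds alternate night and day. At night, the controller must choose how to share energy between the batteries. By day, it can neither gain on the clairvoyant schedule nor correct its choice. Throughout this section $\bar P_{L,3}=2-\bar P_{L,1}-\bar P_{L,2}$, so the total constant-power demand is always 2.

**Lemma 5.1 (Day data).** *In both networks there are $w_0\in(0,1]$ and data $d^D(w)$, for $\|w\|_\infty\le w_0$, such that $w\in\mathcal Q(d^D(w))$ and every $q\in\mathcal Q(d^D(w))$ satisfies $q\ge w$. These data satisfy (2) and share one aggregate. In Network I they have $\bar I_L=0$.*

*Proof.* Choose $p\in(0,0.81y)$ and $\bar I_{L,1}=\bar I_{L,2}\ge0$ with
$$0.9y+\bar I_{L,i}+p/0.9=0.2(g+2).$$
In Network I take $p=0.513$, which gives $\bar I_L=0$. In Network II take $p=0.4\varepsilon$.

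Let $J_i^*$ be the root nearest zero of $0.9J+\rho J^2=w_i$, and set $\bar P_{L,i}=p+0.9J_i^*$. For small $w_0$, condition (2) holds and $|J_i^*|\le0.1$. By (3) and (4), the voltages $V_1=V_2=0.9$ and $V_6=V_7=1.1$ realize $q=w$.

Now take any operating point, with $V_i=0.9+t$. By (2), $yV+\bar P_{L,i}/V$ increases for $V\ge0.9$. Hence (3) gives $J_i\ge J_i^*+2t$. Since $V_iJ+\rho J^2$ increases for $J\ge-0.1$,
$$q_i\ge w_i+t\,(J_i^*+2V_i+4\rho J_i^*+4\rho t)\ge w_i.\qquad∎$$

**Proposition 5.1 (Night data).** *In both networks there are an interval $\Theta=[\theta_0-\omega,\theta_0+\omega]\subset(0,\infty)$ with $\omega>0$, and data $d^N(\theta)$ for $\theta\in\Theta$, that satisfy (2) and share one aggregate. Let $\ell_\theta^*$ be the minimum of $\ell_\theta$ on $\mathcal Q(d^N(\theta))$.*

1. *In Network I, $\bar I_L=0$. There are $K\ge1$ and $u_0>0$ such that, for all $\theta\in\Theta$ and $0<u\le u_0$, some $q^\pm\in\mathcal Q(d^N(\theta))$ satisfy*
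$$\|q^\pm\|_\infty\le Ku,\qquad q_2^--q_2^+\ge u,\qquad\ell_\theta(q^\pm)\le\ell_\theta^*+Ku^2.$$
2. *In Network II, for all $\theta\in\Theta$, some $q^\pm\in\mathcal Q(d^N(\theta))$ satisfy*
$$\|q^\pm\|_\infty\le1,\qquad q_2^--q_2^+\ge0.01,\qquad\ell_\theta(q^\pm)=\ell_\theta^*.$$

*Proof.* For statement 1, use (5), with $\Theta$ the image of $[0.91,0.92]$. By (7), $\ell_\theta^*=0$. Take $V_1=v\pm u$, $V_2=0.9$ and $V_6=1.1$, which satisfy (4) for small $u$. By (3) and (6),
$$q_1^\pm=\pm0.9\,\theta u+O(u^2),\qquad q_2^\pm=\mp0.9u+\rho u^2,$$
uniformly in $\theta$. This proves statement 1. Statement 2 is proved in Appendix A.2. ∎

**Theorem 5.1 (Optimality of both exponents).** *Let $\alpha=1/3$ for Network I and $\alpha=1/2$ for Network II. There is $\gamma>0$ such that, for all $1\le c,H\le T$ and every controller with foresight $H$, some $c$-sustainable scenario satisfying (2) yields*
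$$\max_ix_i(T)\ge\gamma\,c\,\Gamma_\alpha.$$
*In Network I the scenario satisfies Assumption 4.1 with $p_0=2$.*

*Proof.* Let $\beta>0$ be a small constant depending only on the network, and put $M=\lfloor\beta\Gamma_\alpha\rfloor$. If $M=0$, repeat the datum $d^D((w_0c/T)\mathbf 1)$. This scenario is $c$-sustainable and forces $x_i(T)\ge w_0c\ge w_0\beta c\,\Gamma_\alpha$. Assume from now on that $M\ge1$.

*Parameters.* Put $N=M^2$ and $L=\lfloor T/(3N)\rfloor$. We have $\Gamma_\alpha^2\le\min(T/H,T/c)$. So for small $\beta$,
$$L\ge\frac{T}{6\beta^2\Gamma_\alpha^2}\ge\frac{\max(H,c)}{6\beta^2}\ge\max(H,\,c/w_0).$$
In Network I we also have $\Gamma_\alpha^3\le T/c$, which gives $L\ge cM/(6\beta^3)$.

In Network I, put $m=L$ and $u=c/(KL)$, which is at most $u_0$ for small $\beta$. In Network II, put $m=\lfloor c\rfloor\le L$. In both cases the points of Proposition 5.1 satisfy
$$m\|q^\pm\|_\infty\le c,\qquad m(q_2^--q_2^+)\ge\sigma c,\qquad m\big(\ell_\theta(q^\pm)-\ell_\theta^*\big)\le6\beta^3c/M,\tag{11}$$
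with $\sigma=1/K$ and $\sigma=0.005$, respectively.

*A random scenario.* Let $\xi_1,\dots,\xi_N$ be independent uniform signs. Starting from $\theta_0$, set $\theta_j=\theta_{j-1}+s_j\xi_j$. Here $s_j=\omega/M$ if $\theta_{j-1}$ is interior to $\Theta$, and $s_j=0$ otherwise. This is a martingale in $\Theta$.

Since $\mathbb E(\theta_j-\theta_0)^2\le j\omega^2/N$, the probability that $\theta_j$ is an endpoint is at most $j/N$. Therefore
$$\mathbb E\sum_{j=1}^Ns_j\ge\frac\omega M\sum_{j=0}^{N-1}\Big(1-\frac jN\Big)\ge\frac{\omega M}2.\tag{12}$$

The scenario has $N$ rounds. In round $j$, let $q^\pm$ be the points associated with $\theta_{j-1}$, and put $w=-(m/L)\,q^{\xi_j}$. The round has three phases.

| Phase | Length | Datum | Clairvoyant drain $q^*$ |
|---|---|---|---|
| Night | $m$ | $d^N(\theta_{j-1})$ | $q^{\xi_j}$ |
| Wait | $L$ | $d^D(0)$ | $0$ |
| Reset | $L$ | $d^D(w)$ | $w$ |

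Any remaining steps use $d^D(0)$ and $q^*=0$. By (11), $\|w\|_\infty\le c/L\le w_0$ and $\|x^*\|_\infty\le c$. Moreover $x^*$ returns to zero after each round. Every outcome is thus $c$-sustainable, with $x^*(T)=0$.

*The controller's deficit.* Consider
$$\mathbb E\,\ell_{\theta_N}(x(T))=\sum_{k=1}^T\mathbb E\,\ell_{\theta_N}\big(q(k)-q^*(k)\big).$$
By Lemma 5.1, each day step contributes a nonnegative amount.

The sequence of aggregates is the same for all outcomes. During night $j$, the controller cannot see beyond the following wait phase, because $L\ge H$. Its drain $q(k)$ is therefore determined by $\xi_1,\dots,\xi_{j-1}$.

Condition on these signs and write $\theta=\theta_{j-1}$. By the martingale property, the conditional mean of $\ell_{\theta_N}(q(k))$ is $\ell_\theta(q(k))\ge\ell_\theta^*$. The conditional mean of $\ell_{\theta_N}(q^*(k))$ is
$$\tfrac12\ell_{\theta+s_j}(q^+)+\tfrac12\ell_{\theta-s_j}(q^-)=\tfrac12\big(\ell_\theta(q^+)+\ell_\theta(q^-)\big)-\tfrac12s_j(q_2^--q_2^+).$$
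By (11), night $j$ contributes at least $\frac12\sigma c\,\mathbb Es_j-6\beta^3c/M$. Summing and using (12), we obtain for small $\beta$
$$\mathbb E\,\ell_{\theta_N}(x(T))\ge\big(\tfrac14\sigma\omega-6\beta^3\big)cM\ge\tfrac18\sigma\omega cM.$$
Some outcome attains at least this value. Since $0<\theta_N\le\theta_0+\omega$ and $M\ge\beta\Gamma_\alpha/2$, the theorem follows. ∎

**Remark 5.1 (Battery sizing and forecasts).** Theorems 3.1 and 5.1 bound a net discharge, so starting with full batteries does not avoid them. On these networks, no finite capacity guarantees indefinite operation with fixed foresight on all $1$-sustainable scenarios. On Network I, nodal forecasts do not improve the order of the reserve until $H$ exceeds $(c^2T)^{1/3}$.

## 6 Conclusions

We determined how far the hierarchy of [1] can be improved in worst-case battery reserve, for the steady-state model of Section 2. Reference tracking can require a reserve of order $T$. Changing the secondary layer reduces this to $T^{1/2}$, and to $T^{1/3}$ under Assumption 4.1. No controller with fixed foresight improves either exponent.

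The lower bounds use scenarios in which the clairvoyant schedule has almost no energy to spare at the batteries, and they do not describe typical operation. We have not optimized the constants. In particular, our proof gives a value of $\kappa$ that can be exponentially small in the diameter of the network. The optimal dependence on network size, and the validity of the cube-root bound when DGUs are switched off, remain open.

## A Appendix

### A.1 Proof of Proposition 4.1

For each DGU $i$, add a converter node $i^\circ$, joined only to bus $i$ by the conductance $1/R_i$. Let $\nu$ be the number of nodes of the enlarged graph and $g_{jk}$ its conductances. Put $y_j=Y_{L,j}$ at loads and $y_j=0$ elsewhere. Define
$$F_j(U)=U_j\Big(y_jU_j+\sum_kg_{jk}(U_j-U_k)\Big).$$
Let $\mathcal U$ be the box given by the voltage limits at the buses and by
$$V_i^{\min}/2\le U_{i^\circ}\le V^{\max}(1+R_iY_{ii})$$
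at the converter nodes. Put $\pi_j=-\bar P_{L,j}$ at loads and $\pi_i=0$ at DGU buses.

At a DGU bus, $F_i(U)=0$ means $U_{i^\circ}=V_i+R_iI_i$. This value is strictly below its upper limit, and it gives $F_{i^\circ}(U)=P_i$. Operating points therefore correspond to the vectors $U\in\mathcal U$ with $F_j(U)=\pi_j$ at every bus and with the values $F_{i^\circ}(U)$ satisfying (1b).

**Lemma A.1.** *Fix arbitrary numbers $\pi_{i^\circ}$, and suppose $F(U)\le\pi$ for some $U\in\mathcal U$. Then some $\tilde U\in\mathcal U$ has $F_j(\tilde U)=\pi_j$ at every bus and $\min(\pi_{i^\circ},0)\le F_{i^\circ}(\tilde U)\le\pi_{i^\circ}$ at every converter node.*

*Proof.* Let $\tilde U$ maximize $\mathbf 1^TU$ over the compact set $\{U\in\mathcal U:F(U)\le\pi\}$. Raising $U_j$ increases no $F_k$ with $k\ne j$. So every node either has $F_j=\pi_j$ or is at its upper limit.

A load at $V^{\max}$ has $F_j\ge0\ge\pi_j$, because the upper limit is common to all buses. Hence equality holds at all loads.

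A DGU bus below $V^{\max}$ has $F_i=0$. Its converter node is then below its upper limit, so $F_{i^\circ}=\pi_{i^\circ}$.

A DGU bus at $V^{\max}$ has $I_i\ge0$, and $F_i\le0$ means $\tilde U_{i^\circ}\ge V^{\max}+R_iI_i$. Lower $\tilde U_{i^\circ}$ to this value. Then $F_i=0$, the value $F_{i^\circ}$ does not increase and is nonnegative, and no other entry of $F$ changes. ∎

We use the lemma as follows. Let $z$ satisfy $\chi_i(P_i^{\min})\le z_i\le\chi_i(P_i^{\max})$. Set $\pi_{i^\circ}=\chi_i^{-1}(z_i)$ for batteries and $\pi_{i^\circ}=P_i^o$ for sources. Then
$$F(U)\le\pi\text{ for some }U\in\mathcal U\quad\Longrightarrow\quad\min(z,0)\le q\le z\text{ for some }q\in\mathcal Q(d).\tag{13}$$
Statement 1 follows by taking for $U$ a vector that realizes $\hat q$.

For statement 2, let $U,U'$ realize $q,q'$, and put $\Delta=|q_i-q_i'|\le D$. Define
$$s_j=U_j'/U_j-1,\qquad\delta_j=\max_{k:\,g_{jk}>0}|s_j-s_k|,\qquad W_j=\sqrt{(U_j^2+U_j'^2)/2}.$$
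All $s_j$ are bounded, and $W\in\mathcal U$.

*Step 1: savings at the midpoint.* The squared terms cancel in
$$S_j:=\tfrac12\big(F_j(U)+F_j(U')\big)-F_j(W)=\sum_kg_{jk}\Big(W_jW_k-\tfrac12(U_jU_k+U_j'U_k')\Big).$$
By Lagrange's identity,
$$W_j^2W_k^2-\tfrac14(U_jU_k+U_j'U_k')^2=\tfrac14U_j^2U_k^2(s_j-s_k)^2.$$
Also $\max(U_j,U_j')-W_j\ge|U_j-U_j'|/4$. Hence
$$S_j\gtrsim\delta_j^2,\qquad\max(U_j,U_j')-W_j\gtrsim|s_j|.\tag{14}$$

*Step 2: a path to a large saving.* Direct substitution gives
$$F_j(U')=(1+s_j)^2F_j(U)+(1+s_j)\sum_kg_{jk}U_jU_k(s_j-s_k).$$
Choose a load $l$ with $\bar P_{L,l}\ge p_0/|\mathcal L|$. Apply the identity at $i^\circ$, and at $l$, where $F_l(U)=F_l(U')=-\bar P_{L,l}$ and $2+s_l>1$. This yields
$$\Delta\lesssim|s_{i^\circ}|+\delta_{i^\circ},\qquad|s_l|\lesssim\delta_l.\tag{15}$$

Follow a simple path $j_0=i^\circ,j_1,\dots$ to $l$. Stop at the first node $j_h$ with $\delta_{j_h}\ge|s_{i^\circ}|/(2\nu)$, or at $l$ if there is none. We claim that
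$$\delta_{j_h}\gtrsim\Delta,\qquad|s_{j_t}|\gtrsim\Delta\quad(1\le t\le h).\tag{16}$$
If $h=0$, this follows from (15). If $h\ge1$, then (15) gives $|s_{i^\circ}|\gtrsim\Delta$. Each traversed edge changes $s$ by less than $|s_{i^\circ}|/(2\nu)$, so $|s_{j_t}|\ge|s_{i^\circ}|/2$. The bound on $\delta_{j_h}$ then follows from the stopping rule, or from (15) if $j_h=l$.

*Step 3: moving the saving to the battery.* There are constants $0<\lambda\le\Lambda$ such that, on $\mathcal U$, we have $|\partial F_j/\partial U_j|\le\Lambda$ and $\partial F_k/\partial U_j\le-\lambda$ for adjacent $j,k$.

By (14) and (16), a sufficiently small constant multiple $a$ of $\Delta^2$ satisfies $\Lambda a\le S_{j_h}$ and $W_{j_t}+a\le\max(U_{j_t},U'_{j_t})$ for $1\le t\le h$. For $t=h,\dots,1$, raise $W_{j_t}$ by $a_t=a(\lambda/\Lambda)^{h-t}$. The resulting vector $W'$ lies in $\mathcal U$.

Raising $W_{j_t}$ increases $F_{j_t}$ by at most $\Lambda a_t$, decreases $F_{j_{t-1}}$ by at least $\lambda a_t$, and increases no other entry. At $j_h$ the increase is covered by $S_{j_h}$. At $j_t$ with $1\le t<h$ it is covered by $\lambda a_{t+1}=\Lambda a_t$. At $j_0$ there remains a saving of at least $\lambda a_1$, or of $S_{j_0}$ if $h=0$. Thus, for a constant $\kappa'>0$,
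$$F(W')\le\tfrac12\big(F(U)+F(U')\big)-\kappa'\Delta^2\,\mathbf e_{i^\circ}.$$

Put $\kappa=\min\{\kappa'\min_j\eta_{CH,j},\ 1/(2D)\}$ and $z=\frac12(q+q')-\kappa\Delta^2\mathbf e_i$. Each $z_j$ lies between $q_j$ and $q_j'$. Each $\chi_j$ is convex with slope at least $\eta_{CH,j}$, so $\chi_j(F_{j^\circ}(W'))\le z_j$ for every battery $j$. Hence $F(W')\le\pi$, and (13) proves statement 2. ∎

### A.2 Proof of Proposition 5.1, statement 2

At night, take $\bar I_{L,1}=0.019$, $\bar I_{L,2}=0$, and
$$\bar P_{L,1}=\varepsilon(0.4+\tau),\qquad\bar P_{L,2}=\varepsilon(0.4-\tau),\qquad|\tau|\le0.3.$$
These data satisfy (2), and their aggregate does not depend on $\tau$. We shall choose $\tau=\tau(\theta)$ so that $\ell_\theta$ has two separated minimizers.

By (3), $|J_i|\le0.3$ and hence $|q_i|\le1$. Raising $V_6$ to $1.1$ lowers both $J_i$ and $q_i$. By (4), the minimum of $\ell_\theta$ over the achievable drains is therefore the minimum of $f=\ell_\theta(q)$, with $V_6=1.1$, over
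$$\Omega=\{(V_1,V_2)\in[0.9,1.1]^2:\ V_i+rJ_i\le1.1,\ i=1,2\}.$$
This problem also makes sense for $\varepsilon=0$ or $r=0$. Its constraints are convex in $V$, jointly continuous in $V$ and the parameters, and strictly satisfied at $V=(1,1)$. So $\Omega$ varies continuously with the parameters. By Berge's maximum theorem, the set of minimizers is upper semicontinuous in $(\theta,\tau,\varepsilon,r)$.

*The limiting problem.* For $\varepsilon=r=0$ and $\theta=1.21$,
$$f=V_1^2-2.21\,V_1V_2+1.21\,V_2^2+0.019\,V_1.$$
The Hessian is indefinite, so the minimizers lie on the boundary of the square. On the side $V_1=0.9$, $f$ increases in $V_2$. On the side $V_2=1.1$, it decreases in $V_1$. On each of the other two sides it is strictly convex, with minimizers
$$V^+=(1.1,\ 221/220),\qquad V^-=(0.985,\ 0.9).$$
Both have the value $0.009875$, so they are exactly the global minimizers. With $\psi=J_1/V_1-\theta J_2/V_2$, we compute
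$$q_2(V^+)=-0.0958\ldots,\quad q_2(V^-)=-0.0765,\quad\psi(V^+)=0.2190\ldots,\quad\psi(V^-)=0.2198\ldots$$

By continuity, there are disjoint open discs $N^\pm$ around $V^\pm$ and a number $\epsilon_1\in(0,0.005]$ with the following properties. Whenever $|\theta-1.21|,\varepsilon,r\le\epsilon_1$ and $|\tau|\le0.3$:

- all minimizers lie in $N^+\cup N^-$;
- on $N^+$, $q_2<-0.09$ and $\psi<0.2194$;
- on $N^-$, $q_2>-0.08$ and $\psi>0.2194$.

Call such a parameter vector *of type $\pm$* if all minimizers lie in $N^\pm$, and *a tie* otherwise. Each type is an open condition, by upper semicontinuity. Hence every segment whose endpoints have opposite types contains a tie.

*Choice of $\varepsilon$.* Let $\tau=r=0$. For $\varepsilon=0$, changing $\theta$ to $1.21\pm\epsilon_1$ adds $\pm\epsilon_1q_2$ to $f$. By the bounds on $q_2$, the result has type $\pm$. These two types persist for some $\varepsilon\in(0,\epsilon_1]$, which we now fix. There is then a tie at some $\theta_0$ with $|\theta_0-1.21|<\epsilon_1$.

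*Choice of $r$ and $\Theta$.* Keep $\theta=\theta_0$ and $r=0$. Then $\Omega$ is the whole square and $\rho=\varepsilon$. By (3),
$$\partial f/\partial\tau=\varepsilon(1-\theta_0)+2\varepsilon^2\psi.$$
This derivative is below the constant $\varepsilon(1-\theta_0)+0.4388\,\varepsilon^2$ on $N^+$ and above it on $N^-$. Since $\tau=0$ is a tie, $\tau=\pm0.3$ has type $\pm$.

These two types persist for some $r\in(0,\epsilon_1]$, which we now fix, and for all $\theta$ in a closed interval $\Theta$ of positive length centered at $\theta_0$. For each $\theta\in\Theta$ there is consequently a tie $\tau(\theta)\in(-0.3,0.3)$. Let $d^N(\theta)$ be the corresponding datum, and let $q^\pm$ be the drain of a minimizer in $N^\pm$. Then $\|q^\pm\|_\infty\le1$, $\ell_\theta(q^\pm)=\ell_\theta^*$ and $q_2^--q_2^+>0.01$. ∎
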